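# Rigidity and a Gain Gap for Multiple Control Barrier Functions of Order Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairs of exponential control barrier functions (ECBFs) that encode a box on outputs with a vector relative degree are compatible however each pair is tuned. This paper asks which other output constraints share this property. We consider square systems with unbounded inputs and finitely many smooth output barriers, with connected free space and compact ECBF safe set. When all relative degrees are at least three, the barriers are compatible on the safe set for every final gain if and only if they are affine in a new output, in which the constraint set is a product of polytopes with one factor for each gain polynomial. For a common relative degree $r\ge3$ and common gains, we then show that a non-contractible free space forces the final gain above a positive threshold, whatever the dynamics and the shapes of the barriers. For $r\ne4$, the threshold depends only on the other gains and the number of outputs. For $r=4$, our threshold also depends on the number of barriers. Both results fail at relative degree two.

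## I. Introduction

Safety filters built from control barrier functions (CBFs) [2] impose one inequality on the input for each state constraint. For constraints of higher relative degree, ECBFs [3] use a list of gains. The lower gains determine the safe set, and the final gain limits how quickly its boundary is approached. With several constraints, the inequalities must also be *compatible*: some input must satisfy all of them.

Cohen, Lavretsky, and Ames [1] proved compatibility for a box on outputs with a vector relative degree. Their result needs no condition on the size of the gains, and each output may be tuned separately. It is natural to ask whether the box is only a convenient example, or whether this freedom forces its geometry. If it does, one would also like to know how much freedom is lost when an obstacle is present.

This paper answers both questions for output barriers with connected free space and compact safe set, under unbounded inputs.

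1. If all relative degrees are at least three, the final gain is unrestricted exactly when the barriers describe a product of polytopes in suitable outputs. With $m$ outputs, at most $m$ different gain polynomials can then be used, and $m$ occur only for the boxes of [1] (Theorem 1 and Corollary 1).
2. If the relative degree $r\geq3$ and the gains are common to all barriers, and the free space is not contractible, the final gain must be at least $c/m^3$ when $r\neq4$. Here $c>0$ depends only on the lower gains, so neither reshaping the barriers nor adding more of them helps. For $r=4$ we prove a bound that depends on the lower gains and the number of barriers (Theorem 2).

Earlier work gives compatible constructions for single-input systems [4] and for second-order systems with linear position constraints [5], as well as tests for a given family of barriers [6], [7]. The closest result is that of Mousavi, Cohen, Mestres, and Ames [8]. They compute the least common final gain for a linear system with given affine barriers that form parallel families. We study the same quantity for nonlinear barriers, determine when it vanishes, and bound it from below over all designs at once. Small final gains are of interest because, for a given list of gains, the safe set is largest when the smallest gain comes last [9, Thm. 8]. The topological obstructions in [10], [11] are of Brockett type. They concern the existence of a safe controller, whereas ours restricts the gains of systems whose outputs are fully controllable.

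Sec. II fixes the setting, Sec. III proves the classification, and Sec. IV proves the lower bound. Sec. V gives examples and Sec. VI concludes.

## II. Preliminaries

### A. Notation

We write $D=d/dt$. For smooth $h:\mathbb R^m\to\mathbb R^N$, the Jacobian is $dh$, and $\nabla^2h(v,w)\in\mathbb R^N$ is the second derivative. Inequalities and absolute values of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones.

### B. Outputs and Relative Degree

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$. Let $y\in\mathbb R^m$ be an output with vector relative degree $(r_1,\dots,r_m)$ on an open set $\mathcal E$. The *jet* of a state is $\xi=(y_j^{(k)})_{0\le k<r_j}$. The derivatives $y_j^{(r_j)}$ form an invertible affine function of $u$, so we treat them as the input.

Smooth barriers $h=(h_1,\dots,h_N)$, which are functions of $y$, define the constraint set and the *free space*
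$$\mathcal C=\{y:h(y)\ge0\},\qquad \Omega=\{y:h(y)>0\}.$$
The *order* $\rho_i$ of $h_i$ is the least $r_j$ such that $\partial h_i/\partial y_j\not\equiv0$ on $\mathcal C$. Let $b_i(y)\in\mathbb R^m$ be the gradient of $h_i$ with the entries for which $r_j\ne\rho_i$ set to zero. This is the coefficient of the input in $h_i^{(\rho_i)}$.

### C. Safety-Critical Control

Given lower gains $\nu_{i,l}>0$ and a final gain $\varepsilon>0$, set
$$q_{i,k}(s)=\prod_{l=1}^k(s+\nu_{i,l}),\qquad q_i=q_{i,\rho_i-1},\qquad p_i(s)=(s+\varepsilon)q_i(s).$$
We call $q_i$ the *gain polynomial* of $h_i$. The safe set, regarded as a set of jets, and the ECBF constraints are
$$\mathcal S=\{\xi:\ q_{i,k}(D)h_i\ge0\ \text{ for all } i \text{ and } 0\le k<\rho_i\},$$
$$p_i(D)h_i\ge0,\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1** (in force unless stated otherwise).

- (i) All $r_j\ge2$, and every jet with $y\in\mathcal C$ is attained by a state in $\mathcal E$.
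- (ii) $\Omega$ is nonempty and connected, its closure is $\mathcal C$, and no $h_i$ is constant on $\mathcal C$.
- (iii) $\mathcal S$ is compact.

Compactness of the safe set is also assumed in [1, Prop. 1]. It implies that $\mathcal C$ is compact, since $\mathcal S$ contains the rest jet $(y,0,\dots,0)$ for each $y\in\mathcal C$.

**Definition 1.** The *critical gain* $\varepsilon^*\in[0,\infty]$ is the infimum of the $\varepsilon>0$ for which (1) is compatible at every $\xi\in\mathcal S$.

Since $q_i(D)h_i\ge0$ on $\mathcal S$, increasing a final gain preserves compatibility there. Thus $\varepsilon^*=0$ means compatibility on $\mathcal S$ for all final gains, equal or not.

### D. Compatibility of Constraints

Let $\Lambda(y)=\{\lambda\in\mathbb R^N:\sum_i\lambda_ib_i(y)=0\}$. Farkas' lemma, used as in [1, Lem. 1], gives the following.

**Lemma 1.** *The constraints (1) are compatible at $\xi$ if and only if $\sum_i\lambda_i\,p_i(D)h_i\ge0$ for all nonnegative $\lambda\in\Lambda(y)$. This sum does not depend on the input.*

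**Lemma 2.** *Let (i) and (ii) hold and let $\mathcal C$ be compact. Then $\mathcal S$ is compact if and only if, at each $y\in\mathcal C$, no $w\ne0$ satisfies $b_i^\top w\ge0$ for all $i$.*

*Proof.* If such a $w$ exists, we may take it supported on the outputs of one relative degree $\rho$. The jets with $y^{(\rho-1)}=tw$, $t\ge0$, and all other derivatives zero then lie in $\mathcal S$, so $\mathcal S$ is unbounded.

Otherwise $\|w\|\le C\max_i(-b_i^\top w)$ uniformly on $\mathcal C$. Treat the relative degrees $\rho$ in decreasing order and, for each, take $k=1,\dots,\rho-1$ in turn. For barriers of order $\rho$, the function $q_{i,k}(D)h_i$ equals $b_i^\top y^{(k)}$ plus terms already bounded on $\mathcal S$. This bounds the components of $y^{(k)}$ with $r_j=\rho$. ∎

In particular, (iii) does not depend on the gains, and it holds whenever the barriers include the walls of a box.

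By Lemma 2 and Stiemke's alternative, the $b_i$ span $\mathbb R^m$ and $\Lambda(y)$ contains a strictly positive vector. Barriers of different orders have $b_i$ with disjoint supports, so $\Lambda(y)=\bigoplus_\rho\Lambda_\rho(y)$, where $\Lambda_\rho$ is supported on the barriers of order $\rho$. Each $\Lambda_\rho(y)$ is spanned by its nonnegative elements. Finally, $dh$ has rank $m$ on $\mathcal C$, since it is block triangular with diagonal blocks formed by the $b_i$.

## III. Rigidity of Compatible ECBFs

In this section all $r_j\ge3$. The boxes of [1] have both of the following properties.

- **(A)** $\varepsilon^*=0$.
- **(B)** For some $\varepsilon>0$, (1) is compatible at every jet with $y\in\mathcal C$.

Under (A), we may let $\varepsilon\downarrow0$ in Lemma 1, so its inequality holds on $\mathcal S$ with $\varepsilon=0$. When assuming (A), we use this value in $p_i$.

**Lemma 3.** *If (A) or (B) holds, then $\lambda^\top dh(y)=0$ and $\lambda^\top\nabla^2h(y)=0$ for all $y\in\Omega$ and $\lambda\in\Lambda(y)$.*

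*Proof.* It suffices to treat nonnegative $\lambda\in\Lambda_\rho(y)$. With $\lambda$ frozen, put $H=\lambda^\top h$ and
$$\Phi=\sum_i\lambda_i\,p_i(D)h_i. \tag{2}$$
At the fixed position $y$, this is a polynomial in the derivatives of the outputs with $r_j\ge\rho$. Give $y^{(k)}$ weight $k$. Every monomial has weight at most $\rho$, and the $p_i$ are monic. Hence $y^{(\rho)}$ occurs only in $dH\,y^{(\rho)}$. In this term the input components have coefficient zero, and the remaining components are jet variables. Since $\rho\ge3$, the variable $y^{(\rho-1)}$ occurs only in a linear term and in
$$\rho\,\nabla^2H(\dot y,y^{(\rho-1)}). \tag{3}$$

Under (B), $\Phi$ is everywhere nonnegative and is affine in $(y^{(\rho-1)},y^{(\rho)})$. Their coefficients therefore vanish for every $\dot y$, which gives $dH=0$ and $\nabla^2H=0$.

Under (A), $\Phi$ vanishes at the rest jet and is nonnegative near it. Its linear part is therefore zero, so $dH=0$. Its quadratic part is positive semidefinite and has no term quadratic in $y^{(\rho-1)}$. Hence the cross term (3) vanishes. ∎

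**Lemma 4.** *If (A) or (B) holds, then $\Lambda(y)$ is a constant space $\Lambda$. Moreover, $h$ maps $\mathcal C$ diffeomorphically onto a polytope $P=\mathcal A\cap\mathbb R^N_{\ge0}$, where $\mathcal A$ is a translate of $\Lambda^\perp$.*

*Proof.* By Lemma 3 and a dimension count, $\Lambda(y)$ is the left kernel of $dh(y)$ on $\Omega$. Let $\lambda(y)$ be a smooth local section of this kernel. Differentiating $\lambda^\top dh=0$ and using $\lambda^\top\nabla^2h=0$ shows that the derivatives of $\lambda$ also lie in $\Lambda(y)$. Thus $\Lambda(y)$ is constant on the connected set $\Omega$, and by continuity on $\mathcal C$. It follows that $h(\mathcal C)$ lies in a translate $\mathcal A$ of $\Lambda^\perp$, which has dimension $m$.

The map $h:\Omega\to\mathcal A\cap\mathbb R^N_{>0}$ is a local diffeomorphism, and it is proper because $\mathcal C$ is compact. It is therefore a covering of a convex set, hence a diffeomorphism. Its inverse has bounded derivative on a convex domain, so it extends continuously to $P$. This extension inverts $h$ on $\mathcal C=\overline\Omega$. ∎

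Call a class of barriers with the same gain polynomial a *channel*, and number the channels $1,\dots,M$.

**Theorem 1.** *Let Assumption 1 hold with all $r_j\ge3$. Then (A), (B), and the following statement are equivalent.*

**(C)** *One can select $m$ barriers $z=(z^1,\dots,z^M)$, with $z^a$ a nonempty list from channel $a$, such that:*

- *$z$ has a vector relative degree over $\mathcal C$, given by the orders of these barriers;*
- *on $\mathcal C$, every barrier in channel $a$ is an affine function of $z^a$;*
- *$z$ maps $\mathcal C$ diffeomorphically onto $P_1\times\dots\times P_M$, where $P_a$ is the polytope on which the affine functions of channel $a$ are nonnegative.*

*Proof.* Assume (C), and write $q_a,p_a$ for the polynomials of channel $a$. Choosing the input so that $Dq_a(D)z^a=0$ for all $a$ gives $p_i(D)h_i=\varepsilon q_i(D)h_i\ge0$ on $\mathcal S$. This proves (A). Choosing it so that $(p_a(D)-p_a(0))z^a=0$ gives $p_i(D)h_i=p_i(0)h_i\ge0$ over $\mathcal C$. This proves (B).

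Conversely, assume (A) or (B), and fix $y\in\Omega$ and a nonnegative $\lambda\in\Lambda_\rho$. Write $p_i(s)=\sum_kp_{i,k}s^k$. By Lemma 4, $\lambda^\top h$ is constant, so (2) becomes
$$\Phi=\sum_i\lambda_ip_{i,0}h_i+\sum_{k=1}^{\rho-1}\sum_i\lambda_ip_{i,k}h_i^{(k)} .$$
The vectors $(h_i^{(k)})_{\rho_i=\rho}$, for $1\le k<\rho$, lie in the orthogonal complement of $\Lambda_\rho$. They can be assigned there arbitrarily by choosing $\dot y,\ddot y,\dots$ in succession, and small values are attained by jets near rest. Under either hypothesis, nonnegativity of $\Phi$ therefore gives $(\lambda_ip_{i,k})_i\in\Lambda_\rho$ for $1\le k<\rho$.

Thus $\Lambda_\rho$ is invariant under the matrices $\operatorname{diag}(p_{i,k})$, and hence under their joint spectral projections. Two barriers of order $\rho$ have the same coefficients $p_{i,k}$ for all $k\ge1$ exactly when $(s+\varepsilon)(q_i-q_j)$ is constant, that is, when $q_i=q_j$. These projections are therefore the coordinate projections onto the channels.

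Consequently $\mathcal A=\prod_a\mathcal A_a$ and $P$ is a product. Each $\mathcal A_a$ has positive dimension because no barrier is constant. Let $z^a$ consist of barriers that form affine coordinates on $\mathcal A_a$. Every $b_i$ is a linear combination of the $m$ vectors associated with $z$. These vectors are therefore independent, and the decoupling matrix of $z$ is invertible. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, if (A) or (B) holds then $M\le m$. If $M=m$, the barriers describe a box in the output $z$, up to positive factors and redundant parallel walls, with one gain polynomial for each pair of walls. In particular, this is the only possibility when the $r_j$ are pairwise distinct.*

*Proof.* The positive dimensions of the $P_a$ sum to $m$, so $M\le m$, with equality only if every $P_a$ is an interval. By Lemma 2, every $r_j$ is the order of some barrier. Distinct relative degrees therefore give $M\ge m$. ∎

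## IV. Analysis of the Critical Gain

Theorem 1 shows that $\varepsilon^*>0$ for each design that surrounds an obstacle. It leaves open whether better designs can make $\varepsilon^*$ arbitrarily small. We now exclude this.

Throughout this section, all $r_j=r\ge3$ and all barriers share the lower gains $\nu_1,\dots,\nu_{r-1}$. Then $\Lambda(y)$ is the left kernel of $dh(y)$. We write $p(s)=\sum_k p_ks^k$ and take $\varepsilon\le1$, so $p_r=1$, $p_k\le C$, and $p_0\le C\varepsilon$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the lower gains.

The polynomials $q_{i,k}$ have positive coefficients. Hence there is $\delta_0>0$, depending only on the lower gains, such that for $y\in\Omega$,
$$h^{(k)}\ge-\delta_0h\ \text{ for }1\le k<r\quad\Longrightarrow\quad\xi\in\mathcal S. \tag{4}$$

For $y\in\Omega$, define
$$K_y=\{w:h+dh\,w\ge0\},\qquad |v|_y=\max_i|dh_i\,v|/h_i .$$
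By Lemma 2, $K_y$ is a compact polytope with $0$ in its interior. The norm $|\cdot|_y$ is the pullback by $h$ of Thompson's metric on the positive orthant [12], and its unit ball is $K_y\cap(-K_y)$. We measure curvature by
$$\kappa(y)=\max\big\{|\lambda^\top\nabla^2h(v,w)|:\ 0\le\lambda\in\Lambda(y),\ \lambda^\top h=1,\ |v|_y\le1,\ w\in K_y\big\}.$$
By Farkas' lemma, whenever $|v|_y\le1$ and $w\in K_y$, there are $u^+,u^-\in\mathbb R^m$ with
$$dh\,u^++\nabla^2h(v,w)\ge-\kappa(y) h,\qquad dh\,u^-+\nabla^2h(v,w)\le\kappa(y) h. \tag{5}$$

**Lemma 5.** *Let $r\ne4$. If (1) is compatible on $\mathcal S$, then $\kappa(y)\le C\varepsilon$ for all $y\in\Omega$.*

*Proof.* Fix $y$ with $\kappa=\kappa(y)>0$ and a maximizer $(\lambda,v,w)$. Put $H=\lambda^\top h$. Replacing $v$ by $-v$ if necessary, we have $\nabla^2H(v,w)=-\kappa$. By (5), there is $u$ with $dh\,u+\nabla^2h(v,v)\ge-\kappa h$.

Let $k=\lfloor(r-1)/2\rfloor$, $l=r-k$, and $\gamma=\frac12\binom{2k}{k}$. Then $k<l<r$ and $2k<r$. Also $3k\ge r$, because $r\ne4$. For $\tau>0$, consider the curves
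$$y_\pm(t)=y\pm\tau\frac{t^k}{k!}v+\gamma\tau^2\frac{t^{2k}}{(2k)!}u+\sigma_\pm\frac{t^l}{l!}w,\qquad\sigma_+=\frac{\delta_0}2,\quad\sigma_-=0.$$
The only contributions to the derivatives of $h(y_\pm(t))$ at $0$ of orders $1,\dots,r-1$ are
$$\pm\tau\,dh\,v,\qquad\sigma_\pm\,dh\,w,\qquad\gamma\tau^2\big(dh\,u+\nabla^2h(v,v)\big).$$
They occur at orders $k$, $l$, and $2k$, respectively, and the last two add if $l=2k$. By (4), both jets lie in $\mathcal S$ provided $\tau\le\delta_0$ and $\gamma\tau^2\kappa\le\delta_0/2$.

Since $dH(y)=0$, the $r$th derivative of $H(y_\pm(t))$ at $0$ equals
$$\pm\binom rk\tau\sigma_\pm\nabla^2H(v,w)\pm R.$$
Here $R$ is the same for both curves. It collects the terms in $\nabla^2H(v,u)$ and $\nabla^3H(v,v,v)$, which occur only when $3k=r$. Adding the inequalities of Lemma 1 for the two jets cancels $R$ and gives
$$\frac{\delta_0}{2}\binom rk\tau\kappa\le2p_0+2p_{2k}\gamma\tau^2\kappa .$$
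There is thus $\tau_0\in(0,\delta_0]$, depending only on the lower gains, such that $\tau\kappa\le C\varepsilon$ for every permitted $\tau\le\tau_0$. Taking $\tau=\min\{\tau_0,(\delta_0/2\gamma\kappa)^{1/2}\}$ gives $\kappa\le C\varepsilon$ or $\sqrt\kappa\le C\varepsilon$. Since $\varepsilon\le1$, the claim follows. ∎

Next we turn small curvature into a contraction of $\Omega$. Let $X(y)$ be the centroid of $K_y$, and put
$$\Psi(y)=h(y)+dh(y)X(y)>0.$$
If the barriers are affine, $\Psi$ is constant. We will use the classical fact that a convex body $K\subset\mathbb R^m$ with centroid $X$ satisfies $X-K\subset m(K-X)$ [13]. It implies that a nonnegative affine function on $K$ is at most $m+1$ times its value at $X$. In particular,
$$h\le(m+1)\Psi. \tag{6}$$

**Lemma 6.** *Suppose $\kappa(y)\le\kappa$ on $\Omega$ for some $\kappa>0$, and let $\theta=2m(m+1)(2m+1)\kappa$. Then $\Psi$ and $X$ are locally Lipschitz, and for all $i$, $y$, and $v$,*
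$$\limsup_{t\to0}\frac{|\log\Psi_i(y+tv)-\log\Psi_i(y)|}{|t|}\le\theta\,|v|_y. \tag{7}$$

*Proof.* Fix $y$ and $v$ with $|v|_y=1$. Write $K=K_y$, $\ell(w)=h+dh\,w$, and $\bar\ell_i=\max_K\ell_i$, so that $h\le\bar\ell\le(m+1)\Psi$.

For $w\in K$, (5) gives $(u^+-u^-)/2\kappa\in K$. Hence $dh(u^+-u^-)\le2\kappa(\bar\ell-h)$, and therefore
$$|dh\,u^++\nabla^2h(v,w)|\le2\kappa\bar\ell .$$
Choose $w_1,\dots,w_m\in K$ maximizing $|\det(w_1,\dots,w_m)|$, as in Auerbach's lemma. By Cramer's rule, every $w\in K$ has coordinates in $[-1,1]$ in this basis. Let $A$ be the linear map sending each $w_j$ to a corresponding $u^+$. Then
$$|dh\,Aw+\nabla^2h(v,w)|\le2m(m+1)\kappa\,\Psi\qquad\text{for all }w\in K. \tag{8}$$

For small $t\neq0$, define
$$\ell^t(w)=h(y+tv)+dh(y+tv)(w+tAw-tv).$$
The polytope $Q=\{\ell^t\ge0\}$ is the preimage of $K_{y+tv}$ under an invertible affine map. Hence $\Psi(y+tv)$ is the mean of $\ell^t$ over $Q$. Moreover, on bounded sets,
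$$\ell^t(w)-\ell(w)=t\big(dh\,Aw+\nabla^2h(v,w)\big)+O(t^2).$$

Put $K^s=X+(1+s)(K-X)=\{\ell\ge-s\Psi\}$. By (8), there is $\eta=2m(m+1)\kappa|t|+O(t^2)$ such that $|\ell^t-\ell|<\eta\Psi$ on $K^\eta$. So $Q$ contains $K^{-\eta}$ and misses the boundary of $K^\eta$. By convexity,
$$K^{-\eta}\subset Q\subset K^\eta.$$

The function $\ell_i+\eta\Psi_i$ is nonnegative on $K^\eta$, and its integrals over $K^{\pm\eta}$ are $(1\pm\eta)^m(1+\eta)\Psi_i\operatorname{vol}K$. Its mean over $Q$ is therefore within a factor $\big(\frac{1+\eta}{1-\eta}\big)^{m}$ of $(1+\eta)\Psi_i$. Subtracting $\eta\Psi_i$ and replacing $\ell_i$ by $\ell_i^t$, we obtain
$$|\Psi_i(y+tv)-\Psi_i(y)|\le\big((2m+1)\eta+O(t^2)\big)\Psi_i(y).$$
This proves (7). Applying (7) along segments shows that $\Psi$ is locally Lipschitz. So is $X$, because $dh\,X=\Psi-h$ and $dh$ has rank $m$. ∎

**Lemma 7.** *If $\theta<1$ in Lemma 6, then $\Omega$ is contractible.*

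*Proof.* Let $\varphi_t$ be the flow of $\dot y=X(y)$. Along it, $\dot h=\Psi-h\ge-h$. Since $\mathcal C$ is compact, solutions remain in $\Omega$ for all $t\ge0$, and
$$h_i(\varphi_t y)=e^{-t}h_i(y)+\int_0^te^{\tau-t}\Psi_i(\varphi_\tau y)\,d\tau. \tag{9}$$
Let $\beta$ be the ratio of the first term on the right to the whole sum. By (6) and $h(\varphi_\tau y)\ge e^{-\tau}h(y)$,
$$\beta\le\frac{m+1}{m+1+t}.$$

Take a Lipschitz curve $\chi:[0,1]\to\Omega$. Let $L(t)$ be the largest Lipschitz constant of the functions $s\mapsto\log h_i(\varphi_t\chi(s))$. This is the essential supremum of the speed of $\varphi_t\circ\chi$ in the norm $|\cdot|_y$, and it is locally bounded in $t$. By (7), each function $s\mapsto\log\Psi_i(\varphi_\tau\chi(s))$ is $\theta L(\tau)$-Lipschitz. All terms in (9) are positive, so for almost every $s$,
$$|\partial_s\log h_i(\varphi_t\chi(s))|\le\beta L(0)+(1-\beta)\,\theta\sup_{\tau\le t}L(\tau).$$
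Since $\theta<1$, this first gives $L(t)\le L(0)$ for all $t$. At $t=m+1$ we have $\beta\le\frac12$, and hence
$$L(m+1)\le\tfrac{1+\theta}2L(0).$$
Iterating, lengths of curves decay exponentially under the flow.

Apply this to an orbit segment. The whole forward orbit then has finite length, so $\log h$ is bounded along it and it stays in a compact subset of $\Omega$. There $|\cdot|_y$ is equivalent to the Euclidean norm, so the orbit converges to an equilibrium $y^*\in\Omega$.

Now apply the estimate to curves joining $y^*$ to other points of the connected set $\Omega$. It gives $\varphi_t\to y^*$ locally uniformly. Reparametrizing time yields a contraction of $\Omega$. ∎

For $r=4$, the inequality of Lemma 1 contains a fourth derivative of the barriers that cannot be cancelled by a change of sign. We handle it with an interior estimate of Keller–Osserman type [14]: a large second derivative would force a blow-up nearby.

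**Lemma 8.** *Let $r=4$. There is $c_N>0$, depending only on $N$ and the lower gains, such that compatibility on $\mathcal S$ with $\varepsilon\le c_N$ implies that $\Omega$ is contractible.*

*Proof.* In this proof, constants may also depend on $N$. We show that every critical point $y_0$ of $B=-\sum_i\log h_i$ is a nondegenerate minimum. This suffices. Indeed, $B$ has compact sublevel sets in $\Omega$, so the basins of these minima under its gradient descent flow partition $\Omega$ into open sets. By connectedness there is only one, and the flow contracts $\Omega$.

*Step 1: a local graph.* Rescaling the barriers by positive constants, assume $h(y_0)=\mathbf 1$. Then $T=\operatorname{range}dh(y_0)$ is orthogonal to $\mathbf 1$. Put $\delta=1/(4\sqrt N)$. Call $R\in(0,\delta]$ *admissible* if there is a smooth map $Y$ from the open ball of radius $R$ in $T$ to $\Omega$ such that $Y(0)=y_0$ and
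$$h(Y(z))=\mathbf 1+z+\omega(z),\qquad\omega(z)\in T^\perp,\qquad\|d\omega\|\le\delta .$$
Small radii are admissible by the inverse function theorem. We have $\omega(0)=0$, $d\omega(0)=0$, and $h\circ Y\ge\frac12\mathbf 1$.

Fix an admissible $R$, a point $z$ in the ball, and a unit vector $e\in T$. Let $\omega_k$ be the $k$th derivative of $\omega$ in the direction $e$. With $\Pi$ the orthogonal projection onto $T^\perp$ and $e_i$ the standard basis, set
$$\mu_i=\mathbf 1+\tfrac12\Pi e_i,\qquad G_{i,k}=\mu_i^\top\omega_k.$$
Since $(G_{i,k})_i=(\mathbf 1\mathbf 1^\top+\frac12I)\omega_k$, we have
$$\|\omega_k\|\le2\|(G_{i,k})_i\|. \tag{10}$$
The vector $\lambda=\mu_i-d\omega(z)^\top\mu_i$ is nonnegative and belongs to $\Lambda(Y(z))$. It satisfies $\lambda^\top h\le C$ and $\lambda^\top\omega_k=G_{i,k}$ for $k\ge2$.

*Step 2: two inequalities.* Consider the curve
$$t\mapsto Y\big(z+(\tau t+\sigma t^2/2+\zeta t^3/6)e\big),\qquad \tau\sigma=0.$$
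Put $\delta_1=\delta_0/8$. By (4), its jet lies in $\mathcal S$ if $|\tau|$, $|\sigma|$, $|\zeta|$, $\|\omega_2\|\tau^2$, and $\|\omega_3\||\tau|^3$ are all at most $\delta_1$. Lemma 1 then gives
$$0\le C\varepsilon+p_2G_{i,2}\tau^2+p_3G_{i,3}\tau^3+G_{i,4}\tau^4+G_{i,2}(3\sigma^2+4\tau\zeta).$$
Taking $\tau=0$ and $\sigma=\delta_1$ yields $G_{i,2}\ge-C_0\varepsilon$ for a constant $C_0$.

Next take $\sigma=0$ and $\zeta=-\delta_1\operatorname{sgn}G_{i,2}$, and average over $(\tau,\zeta)$ and $(-\tau,-\zeta)$. For a sufficiently small constant $\tau_0>0$, this gives
$$G_{i,4}\tau^4\ge2\delta_1\tau|G_{i,2}|-C\varepsilon \tag{11}$$
whenever
$$0<\tau\le\tau_0,\qquad\|\omega_2\|\tau^2\le\delta_1,\qquad\|\omega_3\|\tau^3\le\delta_1. \tag{12}$$

*Step 3: blow-up.* Let $F=(G_{i,2}+C_0\varepsilon)_i\ge0$, and let primes denote derivatives in the direction $e$. Suppose $\|F\|\ge L\varepsilon$, where $L\ge\max\{1,2C_0\sqrt N\}$ is a constant fixed below. By (10), $\|\omega_2\|\le3\|F\|$ and $\|\omega_3\|\le2\|F'\|$. Also $\sum_iF_i|G_{i,2}|\ge\|F\|^2/2$. Multiplying (11) by $F_i$ and summing gives
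$$\tau^4F^\top F''\ge\delta_1\|F\|\big(\tau\|F\|-C_1\varepsilon\big), \tag{13}$$
where $C_1>0$ does not depend on $L$.

Put $\tau_1=2C_1\varepsilon/\|F\|$ and fix $L\ge2C_1/\tau_0$. For small $\varepsilon$, the first two conditions in (12) hold for all $\tau\in(0,\tau_1]$. There are two cases.

- If $2\|F'\|\tau_1^3\le\delta_1$, then (13) with $\tau=\tau_1$ gives $F^\top F''\ge c\|F\|^5/\varepsilon^3$.
- Otherwise $\|F'\|\ge c(\|F\|/\varepsilon)^3$, and (13) with $\tau=(\delta_1/2\|F'\|)^{1/3}<\tau_1$ gives
$$F^\top F''\ge-C\varepsilon\|F\|\,\|F'\|^{4/3}\ge-C\varepsilon^2\|F'\|^2\ge-\tfrac12\|F'\|^2$$
for small $\varepsilon$.

In both cases $\|F'\|^2+F^\top F''\ge c\|F\|^5/\varepsilon^3$. Thus $U=\|F\|^2/\varepsilon^2$ satisfies
$$U''\ge cU^{5/2}\qquad\text{wherever }U\ge L^2 .$$

If $U(z)\ge L^2$, follow the line through $z$ in a direction $\pm e$ in which $U'\ge0$. Integration gives $(U')^2\ge c\,(U^{7/2}-U(z)^{7/2})$, so $U$ blows up within distance $CU(z)^{-3/4}$. But $U$ is finite for a distance of at least $R-\|z\|$. Using (10) and polarization, we conclude that throughout the ball
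$$\|\nabla^2\omega(z)\|\le C\varepsilon\,(R-\|z\|)^{-2/3}. \tag{14}$$

*Step 4: continuation.* Integrating (14) along radii gives $\|d\omega\|\le3C\varepsilon R^{1/3}\le\delta/2$ for small $\varepsilon$. The map $Y$ takes values in the compact set $\{h\ge\frac12\mathbf 1\}$, where $dh$ is uniformly injective. So $Y$ is Lipschitz and extends to the closed ball. If $R<\delta$, the inverse function theorem extends it to a larger admissible ball. Hence $\delta$ is admissible, and (14) gives $\|\nabla^2\omega(0)\|\le C\varepsilon$.

Finally, the Hessian of $B\circ Y$ at $0$ in a unit direction $e$ is $1-\mathbf 1^\top\nabla^2\omega(0)(e,e)$. This is positive for small $\varepsilon$. ∎

**Theorem 2.** *Let Assumption 1 hold with all $r_j=r\ge3$, and let all barriers share the lower gains $\nu_1,\dots,\nu_{r-1}$. If $\Omega$ is not contractible, then*
$$\varepsilon^*\ge\frac{c}{m^3}\quad\text{if } r\ne4,\qquad\qquad\varepsilon^*\ge c_N\quad\text{if } r=4.$$
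*The constant $c>0$ depends only on the lower gains, and $c_N>0$ depends only on the lower gains and $N$.*

*Proof.* Let $r\ne4$, and suppose (1) is compatible on $\mathcal S$ for some $\varepsilon\le1$. By Lemma 5, we may take $\theta\le12Cm^3\varepsilon$ in Lemma 6. By Lemma 7, $\theta\ge1$. Thus $\varepsilon^*\ge\min\{1,1/(12Cm^3)\}$. The case $r=4$ is Lemma 8. ∎

## V. Examples

### A. A Room with a Pillar

Let $m=2$ and $0<d<L$. Consider the four walls $L\pm y_1$, $L\pm y_2$ and the pillar $\|y\|^2-d^2$, with common gains. The safe set is compact by Lemma 2, and $\Omega$ is not contractible.

For $r=2$, the familiar braking input $\ddot y=-\nu_1\dot y$ gives
$$p(D)h_i=\nabla^2h_i(\dot y,\dot y)+\varepsilon\,(\dot h_i+\nu_1h_i)\ge0\quad\text{on }\mathcal S,$$
since every barrier is convex. So $\varepsilon^*=0$, and both theorems fail at relative degree two.

For $r=3$, consider the jet
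$$y=(d,0),\qquad\dot y=(0,\nu_1L),\qquad\ddot y=\big(0,-\nu_1(\nu_1+2\nu_2)L\big).$$
Substitution shows that it lies in $\mathcal S$. The nonnegative combination of barriers
$$H=(\|y\|^2-d^2)+2d(L-y_1)=\|y-(d,0)\|^2+2d(L-d)$$
has zero gradient there. Lemma 1 therefore requires
$$6\,\dot y^\top\ddot y+2(\nu_1+\nu_2+\varepsilon)\|\dot y\|^2+2\nu_1\nu_2\,\varepsilon\, d(L-d)\ge0.$$
Since $d(L-d)\le L^2/4$, this gives
$$\varepsilon^*\ge\frac{\nu_1(2\nu_1+5\nu_2)}{\nu_1+\nu_2/4}>2\nu_1 .$$
With three equal gains, the safety filter is thus infeasible at a point of its own safe set, for every size of pillar. Theorem 2 shows that some positive threshold persists under every other description of this room that satisfies its hypotheses.

### B. The Role of the Hypotheses

Compactness of $\mathcal S$ cannot be dropped. The single barrier $h=1-(\|y\|^2-2)^{2r}$ describes an annulus in $\mathbb R^2$. At its critical points in $\mathcal C$, all derivatives of orders $1,\dots,r$ vanish, so (1) is feasible over $\mathcal C$ for every gain. This uses the idea of flattening a barrier at its singularities from [15]. The resulting safe set is unbounded, and by Theorem 1 the property is lost once the walls of a large enclosing box are added, if $r\geq 3$.

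Nor does Theorem 2 merely reflect infeasibility for all gains. In the setting of Sec. IV, suppose that at each $y\in\mathcal C$ some $w$ satisfies $h+dh\,w>0$, as in the room above. By compactness, $\lambda^\top h$ is then bounded below by a positive constant over all $y\in\mathcal C$ and all nonnegative unit $\lambda\in\Lambda(y)$. Take $\nu_2=\dots=\nu_{r-1}=\varepsilon=1$. The induction in Lemma 2 gives $y^{(k)}=O(\nu_1)$ on $\mathcal S$ for $1\le k<r$. Hence
$$\lambda^\top p(D)h=\nu_1\lambda^\top h+O(\nu_1^2),$$
and $\varepsilon^*\le1$ for small $\nu_1$. For such gains, a region with a hole has a finite, strictly positive critical gain.

## VI. Conclusions

For output barriers with connected free space and compact safe set, and at relative degree three or more, an unrestricted final gain forces a product of polytopes. The boxes of [1] are the case with the greatest number of distinct gain polynomials. With common gains and a common relative degree, a non-contractible free space imposes a lower bound on the final gain that no reshaping of the barriers removes. We do not know whether the dependence on $m$ is necessary, or whether the dependence on $N$ can be removed when $r=4$. Barriers that involve output derivatives, and nonlinear class-$\mathcal K$ functions, are not covered here.
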